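\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{On the number of actions mixed by optimal relaxed controls of
forward backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxed controls for a forward-backward stochastic differential
equation with forward dimension $d$, backward dimension $k$, a controlled
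diffusion coefficient, and bounded continuous data which do not depend on $Z$.
If an optimal relaxed control exists, we show that there is one which charges at
most $d(d+1)/2+k+1$ actions at almost every time. For all $d,k\geq1$ this number
cannot be lowered, even when the coefficients depend on the action only, the
diffusion is uniformly elliptic and the cost is smooth. In particular, a single
backward component can make quadratically many actions necessary. The same
construction gives a smooth problem of Asian type, in the uncertain volatility
model with positive volatility bounds, in which no optimal volatility is
bang-bang.
\end{abstract}

\section{Introduction}

This paper is concerned with the structure of optimal controls for the
forward-backward stochastic differential equation (FBSDE)
\begin{equation}
\left\{
\begin{array}{rcl}
dX_{t} & = & b(t,X_{t},Y_{t},U_{t})\,dt+\sigma(t,X_{t},Y_{t},U_{t})\,dW_{t},\\
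-dY_{t} & = & h(t,X_{t},Y_{t},U_{t})\,dt-Z_{t}\,dW_{t}-dM_{t}^{\perp},\\
X_{0} & = & x,\qquad Y_{T}=\varphi(X_{T}).
\end{array}
\right.  \label{FBSDE}
\end{equation}
Here $X_t\in\R^d$, $Y_t\in\R^k$, the control $U$ takes values in a compact metric
space $K$, and the martingale $M^\perp$ is orthogonal to the Brownian motion $W$.
The cost to be minimized is
\begin{equation}
J(U)=E\Big[\psi(X_{T})+g(Y_{0})+\int_{0}^{T}l(t,X_{t},Y_{t},U_{t})\,dt\Big].
\label{COST}
\end{equation}

Existence of optimal controls for forward equations was obtained by El Karoui,
Nguyen and Jeanblanc-Picqu\'e \cite{EKNJ} in the class of relaxed controls, where
the action $U_t$ is replaced by a probability measure $q_t$ on $K$. For FBSDEs,
the question was studied through the Bellman equation in \cite{BLRT,BKMM} and by
weak convergence in \cite{BGM}. Baghery, Khelfallah, Mezerdi and Turpin
\cite{BKMT} treat the problem (\ref{FBSDE})--(\ref{COST}), allowing continuous
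coefficients and a controlled diffusion in the decoupled case. Their Corollary
3.7 turns an optimal relaxed control into a strict one, when the image of $K$
under $(b,\sigma\sigma^{\ast},h,l)$ is convex.

Our purpose is to find exactly what remains of that corollary without convexity:
how many actions must an optimal control mix? The available tool is
Carath\'eodory's theorem. It gives the sliding regimes of deterministic control
\cite{Ga}, and Bahlali, Mezerdi and Mezerdi \cite{BMM} obtain such finite
mixtures for mean-field diffusions. If we keep the averages of $b$,
$\sigma\sigma^{\ast}$ and $h$ and minimize that of $l$, it yields
$d+d(d+1)/2+k+1$ actions.

There are reasons to expect far fewer. For smooth uniformly elliptic data and no
backward equation, one action is enough, because the Bellman equation has a
classical solution and every measurable feedback has a weak solution (see
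\cite{Kr} and \cite[Section 3]{BLRT}). Heuristically, a backward equation should
add only $k$ actions: to keep $(X,Y)$ on a smooth surface $y=v(t,x)$, It\^o's
formula asks for $k$ linear conditions on $q_t$. We show that neither count is
the right one. For bounded continuous data and $d,k\geq1$, the exact number is
\begin{equation}
\frac{d(d+1)}{2}+k+1. \label{number}
\end{equation}
To our knowledge, this number had not been determined for FBSDEs.

In the first part we prove the upper bound, for coupled as well as decoupled
systems, without ellipticity. If there is an optimal relaxed control, then there
is one with at most $r+(d-\rho)+k+1$ atoms at almost every time. Here $\rho$ is
the rank of the averaged diffusion matrix and $r$ is the affine dimension of the
set of diffusion matrices being mixed. The proof combines two classical ideas:
changing the drift by Girsanov's theorem, as in Davis \cite{Da}, and successive
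minimization, as in the Markov selection argument of Krylov used in \cite{EKNJ}.

The second part contains the main construction. For every $k\geq1$ and every
possible pair $(\rho,r)$, we give a smooth problem in which all optimal controls
attain this bound, outside small exceptional sets of times and of paths. The
backward component is made to record samples of $X$ at infinitely many time
scales. At each scale, the cost prescribes a correcting action whenever the
sampled quadratic variation strays from a target. With high probability each
scale is so accurate that the preceding one never intervenes. No correction is
then ever prescribed, and yet the whole diffusion matrix is determined.

The samples can also be recorded in an uncontrolled integral
$\int_0^t\beta(s,X_s)ds$. This gives a smooth problem of Asian type, in the
uncertain volatility model of \cite{ALP,Ly}, with no bang-bang optimal
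volatility. These examples differ from those of \cite{CR,WZ}, where the
obstruction is the absence of a strong solution. Here the probability space and
the filtration are arbitrary.

\section{Formulation of the problem}

Let $T>0$, $d\geq1$ and $k\geq0$. The value $k=0$ means that there is no
backward equation. We put $a=\sigma\sigma^{\ast}$ and make one assumption.

\medskip\noindent
$\mathbf{(H)}$ The functions $b,\sigma,h,l$ of
$(t,x,y,u)\in[0,T]\times\R^d\times\R^k\times K$, and the functions
$\varphi,\psi,g$, are bounded and continuous.
\medskip

For a measure $\mu_t$ on $K$ and a function $f(t,x,y,u)$ we abbreviate
\[
\mu_t(f)=\int_K f(t,X_t,Y_t,u)\,\mu_t(du).
\]
The next definition is that of \cite[Definition 3.2]{BKMT}, except that $b$ and
$\sigma$ may depend on $y$.

\begin{definition}\label{def}
A relaxed control $\alpha=(\Omega,\F,\F_t,P,q,X,Y,M)$ consists of a filtered
probability space satisfying the usual conditions, a progressively measurable
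process $q_t$ of probability measures on $K$, and adapted processes $X,Y,M$ with
the following properties.

(1) The process $N_t=X_t-x-\int_0^tq_s(b)ds$ is a continuous martingale, with
$N_0=0$ and $\langle N\rangle_t=\int_0^tq_s(a)ds$.

(2) The process $M$ is a c\`adl\`ag square integrable martingale, $M_0=0$, and
\[
Y_t=\varphi(X_T)+\int_t^Tq_s(h)\,ds-(M_T-M_t).
\]
Its cost is $J(\alpha)=E[\psi(X_T)+g(Y_0)+\int_0^Tq_t(l)dt]$. It is optimal if it
minimizes $J$ among all relaxed controls, and strict if $q_t$ is a Dirac mass
$dt\otimes P$-a.e.
\end{definition}

Condition (1) is equivalent to the usual martingale problem. By (2) we have
$|Y_t|\leq C_0:=\|\varphi\|_\infty+T\|h\|_\infty$, so $M$ is bounded too.

\begin{remark}\label{rem:exist}
Existence of an optimal control is a hypothesis in our upper bound. The existence
statement of \cite[Theorem 3.3]{BKMT} needs a further condition, because $Y_0$
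does not pass to weak limits. Indeed, take $k=1$, $K=\{-1,1\}$,
$b=\sigma=\varphi=\psi=0$, $h=u$ and, for $|y|\leq T$,
\[
g(y)=y^2,\qquad l=(T-t)^2-y^2 .
\]
Since $|Y_t|\leq T-t$, we have $J\geq0$. Mix the two actions equally until time
$\delta$, then toss a fair coin and keep the action it selects. This costs at
most $\delta T^2$. But $J=0$ would give $Y_0=0$ and $|Y_t|=T-t$ a.e., which
contradicts right continuity. Corollary \ref{cor:exist} below restores existence
when $g$ is concave on the ball of radius $C_0$. In the examples of Section 4 we
have $g=0$.
\end{remark}

\noindent\textbf{Notations}

\begin{itemize}
\item $\mathbb V$ is the compact metrizable space of measures on $[0,T]\times K$
whose first marginal is $dt$. On this space weak and stable convergence coincide
\cite{JM}.

\item Matrices carry the scalar product
$\langle A,B\rangle=\operatorname{tr}AB^{\ast}$ and its norm $|A|$. We write
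$A^{+}$ for the Moore--Penrose inverse and $z^{\otimes2}=zz^{\ast}$.

\item $C_b^\infty$ is the space of smooth functions which are bounded together
with each of their derivatives. For an open subset $O$ of a Euclidean space,
$f_O$ is a nonnegative function in $C_b^\infty$ with $\{f_O>0\}=O$. A rapidly
convergent sum of bump functions provides one.

\item For a relaxed control, $\rho_t$ is the rank of $q_t(a)$, and $r_t$ is the
dimension of the affine hull of $\{a(t,X_t,Y_t,u):u\in\supp q_t\}$.
\end{itemize}

By positivity and continuity, each matrix in the last set vanishes on the kernel
of $q_t(a)$. Hence $r_t\leq\rho_t(\rho_t+1)/2$, and
\begin{equation}
r_t+(d-\rho_t)\leq\frac{\rho_t(\rho_t-1)}2+d\leq\frac{d(d+1)}2. \label{rank}
\end{equation}

\section{An upper bound on the number of actions}

In this section the system may be coupled and degenerate.

\begin{theorem}\label{upper}
Assume $\mathbf{(H)}$. If an optimal relaxed control exists, then there is an
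optimal relaxed control such that, $dt\otimes P$-a.e.,
\[
\#\supp q_t\ \leq\ r_t+(d-\rho_t)+k+1\ \leq\ \frac{d(d+1)}2+k+1 .
\]
\end{theorem}

We select an optimal control by successive minimizations. We then show that it
admits no variation which can be absorbed by a change of probability. The first
lemma is a version of the compactness argument of \cite{BGM,BKMT} which keeps
track of the initial value.

\begin{lemma}\label{compact}
Let $(\alpha^n)$ be a sequence of relaxed controls. There are a relaxed control
$\alpha$ and an $\F_0$-measurable random variable $\eta$ such that, along a
subsequence,
\[
(q^n,X^n,Y^n,Y_0^n)\longrightarrow(q,X,Y,\eta)
\]
in law on $\mathbb V\times C([0,T];\R^d)\times L^2([0,T];\R^k)\times\R^k$.
Moreover $E[Y_0\mid\eta]=\eta$, and along this subsequence
\begin{equation}
J(\alpha)=\lim_nJ(\alpha^n)+E[g(Y_0)-g(\eta)]. \label{Jlimit}
\end{equation}
\end{lemma}

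\begin{proof}
The space $\mathbb V$ is compact, $Y^n_0$ is bounded, and $(X^n)$ is tight by
Kolmogorov's criterion. The functions $t\mapsto E|M^n_t|^2$ are nondecreasing
and uniformly bounded, so
\[
E\int_0^{T-\delta}|Y^n_{t+\delta}-Y^n_t|^2dt\leq C\delta .
\]
Thus $E\iint|Y_t^n-Y_s^n|^2|t-s|^{-3/2}ds\,dt$ is bounded. Since $H^{1/4}(0,T)$
embeds compactly in $L^2(0,T)$, the sequence $(Y^n)$ is tight in $L^2$.

Let $(q,X,Y',\eta)$ be a limit in law. Let $\mathcal G_t$ be generated by $\eta$
and the restrictions of $q,X,Y'$ to $[0,t]$, and let $(\F_t)$ be the usual
augmentation. We choose a progressive disintegration $q_t(du)dt$, and for the
moment we evaluate the coefficients at $Y'$. For bounded continuous $f$, the map
\[
(q,x,y)\longmapsto\int_s^{s'}\!\!\int_Kf(t,x_t,y_t,u)\,q_t(du)\,dt
\]
is continuous, by dominated convergence and stable convergence. Hence the
martingale problem for $X$ passes to the limit. It holds for $(\mathcal G_t)$
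and, by continuity of paths, for $(\F_t)$.

Put $\Theta_t=\varphi(X_T)+\int_t^Tq_s(h)ds$, and let $Y$ be the c\`adl\`ag
version of $E[\Theta_t\mid\F_t]$. If $\Psi$ is a bounded continuous function of
$\eta$ and of the restrictions to $[0,s]$, the backward equations give in the
limit
\[
E\Big[\Psi\int_s^{s'}(Y'_t-\Theta_t)\,dt\Big]=0,\qquad s<s'.
\]
It follows that $\int_0^\cdot(Y'_t-Y_t)dt$ is a continuous $(\F_t)$-martingale of
finite variation. So $Y=Y'$ a.e., and we have obtained a relaxed control. In the
same way $E[\Psi(\eta)(\Theta_0-\eta)]=0$ for bounded continuous $\Psi$, which
gives $E[Y_0\mid\eta]=\eta$. Formula (\ref{Jlimit}) follows from the convergence
in law.
\end{proof}

Applying the lemma and Jensen's inequality to a minimizing sequence, we get the
following.

\begin{corollary}\label{cor:exist}
Assume $\mathbf{(H)}$ and that there is at least one relaxed control. If $k=0$,
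or if $g$ is concave on $\{|y|\leq C_0\}$, then an optimal relaxed control
exists.
\end{corollary}

Suppose from now on that there is an optimal control. For this control
$E|Y_t-Y_0|\to0$ as $t\downarrow0$. Choose disjoint intervals
$I_n=(t_n/2,t_n)$, with $t_n\downarrow0$, on which this expectation is at most
$2^{-n}$, and put $w=\sum_n|I_n|^{-1}1_{I_n}$. The function $w$ is bounded on
$[s,T]$ for each $s>0$, and it is not integrable near $0$. Let $(f_i)_{i\geq1}$
be dense in $C([0,T]\times K)$, and define
\[
\Phi_0(\alpha)=E\int_0^Tw(t)|Y_t-Y_0|\,dt,\qquad
\Phi_i(\alpha)=E\int_0^Tq_t(f_i)\,dt\quad(i\geq1).
\]
Let $\mathcal O_{-1}$ be the class of optimal controls. For $i\geq0$, let
$\mathcal O_i$ be the class of minimizers of $\Phi_i$ in $\mathcal O_{i-1}$.

\begin{lemma}\label{select}
There is a relaxed control which belongs to every $\mathcal O_i$.
\end{lemma}

\begin{proof}
By the choice of $w$, the infimum of $\Phi_0$ over $\mathcal O_{-1}$ is finite.
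Let $\alpha^n$ be optimal controls with $\Phi_0(\alpha^n)$ bounded, and pass to a
limit by Lemma \ref{compact}. Lower semicontinuity gives
\[
\int_0^Tw(t)E|Y_t-\eta|\,dt\leq\liminf_n\Phi_0(\alpha^n)<\infty .
\]
Since $E|Y_t-\eta|\to E|Y_0-\eta|$ as $t\downarrow0$, we get $\eta=Y_0$. Thus
$\alpha$ is optimal, $\Phi_0(\alpha)\leq\liminf\Phi_0(\alpha^n)$, and
$\Phi_i(\alpha)=\lim\Phi_i(\alpha^n)$ for $i\geq1$. By induction, each
$\mathcal O_i$ with $i\geq0$ is nonempty and stable under these limits. A limit
of a sequence $\alpha^n\in\mathcal O_n$ has the required property.
\end{proof}

We fix such a control $\alpha$. If $L$ is a bounded real martingale, the
Kunita--Watanabe inequality gives a progressive $\R^d$-valued process $\zeta^L$
with
\[
d\langle L,N\rangle_t=\zeta_t^L\,dt,\qquad E\int_0^T|\zeta^L_t|^2dt<\infty .
\]
Let $\zeta_t$ be the $k\times d$ matrix whose rows are the $\zeta_t^{M^j}$.

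A \emph{variation} is a pair $(\mu,\theta)$, where $\mu_t$ is a progressive
process of signed measures with $|\mu_t|\leq q_t$, and $\theta$ is a bounded
progressive $\R^d$-valued process. We require that both vanish on $[0,s]$ for
some $s>0$, and that
\begin{equation}
\mu_t(1)=0,\qquad\mu_t(a)=0,\qquad\mu_t(b)=q_t(a)\theta_t,\qquad
\mu_t(h)+\zeta_t\theta_t=0. \label{variation}
\end{equation}

\begin{lemma}\label{novar}
Every variation of $\alpha$ satisfies $\mu_t=0$, $dt\otimes P$-a.e.
\end{lemma}

\begin{proof}
For a progressive process $e$ with values in $[-1,1]$, put
\[
q^e=q+e\mu,\qquad
\frac{dP^e}{dP}=\mathcal E\Big(\int_0^\cdot e_t\theta_t\cdot dN_t\Big)_T .
\]
The probability $P^e$ is equivalent to $P$ and agrees with it on $\F_s$. By
Girsanov's theorem and (\ref{variation}), the processes
\[
N-\int_0^\cdot e_t\mu_t(b)\,dt\qquad\text{and}\qquad
M^e=M+\int_0^\cdot e_t\mu_t(h)\,dt
\]
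are $P^e$-local martingales. The first has the bounded bracket
$\int_0^\cdot q^e_t(a)dt$ and the second is bounded, so both are martingales.
Hence $\alpha^e=(\Omega,\F,\F_t,P^e,q^e,X,Y,M^e)$ is a relaxed control, with the
same processes $X$ and $Y$.

Each of the functionals $\Phi=J,\Phi_0,\Phi_1,\dots$ can be written as
\[
\Phi(\alpha^e)=E^e\Big[\Xi_0+\Xi+\int_s^Tq^e_t(F_t)\,dt\Big].
\]
Here $\Xi_0$ is integrable and $\F_s$-measurable, $\Xi$ is bounded, $F_t(u)$ is
bounded and progressive, and none of them depends on $e$. Apply Girsanov's
theorem to the bounded martingale
$L_t=E[\Xi+\int_s^Tq_{t'}(F_{t'})dt'\mid\F_t]$. Its drift under $P^e$ is
integrable by the Cauchy--Schwarz inequality, and we obtain
\[
\Phi(\alpha^e)-\Phi(\alpha)=E^e\int_s^Te_t\,\Upsilon_t\,dt,\qquad
\Upsilon_t=\mu_t(F_t)+\zeta^L_t\cdot\theta_t .
\]
The process $\Upsilon$ does not depend on $e$. If the left side is nonnegative
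for all $e$, the choice $e=-\operatorname{sign}\Upsilon$ shows that $\Upsilon=0$
a.e. The left side then vanishes for all $e$. We apply this successively to
$J,\Phi_0,\Phi_1,\dots$, and find that every $\alpha^e$ belongs to every
$\mathcal O_i$. By density of $(f_i)$,
\[
E^e\int_Iq^e_t(f)\,dt=E\int_Iq_t(f)\,dt
\]
for every $e$, every interval $I\subset[0,T]$ and every $f\in C(K)$.

Now take $e_t=1_I(t)\operatorname{sign}\mu_t(f)$. Since $\theta$ and $a$ are
bounded, $E|dP^e/dP-1|\leq C|I|^{1/2}$. Therefore
\[
E\int_I|\mu_t(f)|\,dt=E\int_Iq^e_t(f)\,dt-E^e\int_Iq^e_t(f)\,dt
\leq C\|f\|_\infty|I|^{3/2}.
\]
Summing over a partition of $[0,T]$ whose mesh tends to zero gives $\mu_t(f)=0$
a.e. The lemma follows because $C(K)$ is separable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\alpha$ be as above, and let $\Pi_t$ be the orthogonal projection onto the
kernel of $q_t(a)$. Fix a Borel partition $K_1,\dots,K_p$ of $K$. To
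$\gamma\in\R^p$ we associate $\mu_t=\sum_i\gamma_i1_{K_i}q_t$, and we consider
the linear system
\begin{gather*}
\gamma_i=0\quad\text{whenever }q_t(K_i)=0,\\
\mu_t(1)=0,\quad\mu_t(a)=0,\qquad\Pi_t\mu_t(b)=0,\qquad
\mu_t(h)+\zeta_t\,q_t(a)^{+}\mu_t(b)=0 .
\end{gather*}
Its coefficients are progressive, and hence so is the orthogonal projection onto
its space of solutions. Let $\gamma$ be a column of this projection, so that
$|\gamma_i|\leq1$, and put $\theta_t=q_t(a)^+\mu_t(b)$. After multiplication by
the indicator of $\{t>1/n,\ |\theta_t|\leq n\}$, the pair $(\mu,\theta)$ is a
variation. By Lemma \ref{novar}, the system has a.e.\ only the zero solution.

The vectors $(1,a(t,X_t,Y_t,u))$, $u\in\supp q_t$, span a space of dimension
$r_t+1$. So the second line of the system amounts to at most
$(r_t+1)+(d-\rho_t)+k$ scalar equations. This number therefore bounds, a.e., the
number of sets $K_i$ charged by $q_t$. Using a sequence of partitions whose mesh
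tends to zero, we obtain the same bound for $\#\supp q_t$. The second inequality
of the theorem is (\ref{rank}).
\end{proof}

\begin{corollary}\label{cor:unc}
Assume $\mathbf{(H)}$, and that $a$ is invertible and does not depend on $u$. If
an optimal relaxed control exists, then there is one with at most $k+1$ atoms,
$dt\otimes P$-a.e.
\end{corollary}

\section{Sharpness of the bound}

Throughout this section $0<\varepsilon<\min(1,T)$, and the forward state starts
from $0$. The first theorem shows that each term of the upper bound is needed.

\begin{theorem}\label{lower}
Let $d,k\geq1$, $0\leq\rho\leq d$ and $0\leq r\leq\rho(\rho+1)/2$. There are a
Borel set $\TT\subset[0,T]$ of measure at least $T-\varepsilon$, and a control
problem with exactly $r+(d-\rho)+k+1$ actions, such that:

(i) $b,\sigma,h$ depend only on $u$, $\varphi=\psi=g=0$, and
$l(\cdot,u)\in C_b^\infty$ for each $u$;

(ii) the matrices $a(u)$ have a common range of dimension $\rho$, their nonzero
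eigenvalues lie in $[1/2,3/2]$, and their affine hull has dimension $r$;

(iii) an optimal relaxed control exists, and every optimal relaxed control
satisfies
\[
P\big(\supp q_t=K\ \text{ for a.e. }t\in\TT\big)\geq1-\varepsilon .
\]
\end{theorem}

The choice $\rho=d$, $r=d(d+1)/2$ gives a uniformly elliptic problem which needs
the number (\ref{number}) of actions. The choice $\rho=d$, $r=0$ shows that
Corollary \ref{cor:unc} is sharp.

In the second theorem there is no backward equation, and the control enters only
through a positive volatility.

\begin{theorem}\label{uvm}
Let $0<\sigma_1<\sigma_2$, and let $K$ be compact with
$\{\sigma_1,\sigma_2\}\subset K\subset[\sigma_1,\sigma_2]$. There are real
functions $\beta,l\in C_b^\infty$, and a Borel set $\TT\subset[0,T]$ of measure
at least $T-\varepsilon$, with the following property. The problem with scalar
states
\[
dX_t=U_t\,dW_t,\qquad d\xi_t=\beta(t,X_t)\,dt,\qquad
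J=E\int_0^Tl(t,X_t,\xi_t)\,dt
\]
has an optimal relaxed control, and every optimal relaxed control satisfies
\[
P\Big(\int_Ku^2q_t(du)=\frac{\sigma_1^2+\sigma_2^2}2\ \text{ for a.e. }t\in\TT\Big)
\geq1-\varepsilon .
\]
In particular, no strict control with values in $\{\sigma_1,\sigma_2\}$ is
optimal.
\end{theorem}

Both proofs rest on a path dependent rule which determines the bracket of a
martingale. We describe this rule first, and then enforce it by a smooth cost in
two ways. In both cases the existence of a control which obeys the rule comes
from the following observation.

\begin{lemma}\label{zero}
Assume $\mathbf{(H)}$ with $k=0$ and $\psi=g=0$, and let $b,\sigma,l$ be
Lipschitz in $(t,x)$ uniformly in $u$. Suppose that $l\geq0$, and that
$\min_{u\in K'}l(t,x,u)=0$ for all $(t,x)$, where $K'\subset K$ is finite. Then
some relaxed control has cost zero.
\end{lemma}

\begin{proof}
At each time $iT/n$, choose the first action of $K'$ for which $l$ vanishes at
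the current point, and hold it for a time $T/n$. The cost is $O(n^{-1/2})$. The
infimum is therefore zero, and it is attained by Corollary \ref{cor:exist}.
\end{proof}

\subsection{A rule which determines the quadratic variation}

Let $r\geq1$. Let $S_0,\dots,S_r$ be affinely independent symmetric
$\rho\times\rho$ matrices, with $\sum_jS_j=0$ and $|S_j|<1$. Denote their linear
span by $\mathcal L$, and the orthogonal projection onto $\mathcal L$ by $\pi$.
For a nonzero $D\in\mathcal L$, the numbers $\langle D,S_j\rangle$ have sum zero
and do not all vanish. By compactness there is $c\in(0,1]$ such that
\begin{equation}
\min_j\langle D,S_j\rangle\leq-c|D|,\qquad D\in\mathcal L. \label{c}
\end{equation}

Let $\mathcal M$ be the class of continuous $\R^\rho$-valued martingales $X$, on
arbitrary filtered spaces, such that
\[
X_0=0,\qquad\langle X\rangle_t=\int_0^tA_s\,ds,\qquad
A_s\in\Id+\operatorname{conv}\{S_0,\dots,S_r\}.
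\]
For $X\in\mathcal M$, the process $R_t=\langle X\rangle_t-t\,\Id$ is
$1$-Lipschitz and takes values in $\mathcal L$.

\medskip\noindent\textbf{Cells and windows.}
Put $\tau=\varepsilon/4$. The only \emph{cell} of level $0$ is $(\tau,T-\tau)$.
All cells of level $n$ will be open intervals of the same length $\ell_n$. A cell
of level $n-1$ is divided by points $t_0<\dots<t_{m_n}$ into $m_n$ pieces of
length $\Delta_n=\ell_{n-1}/m_n$. For $0\leq i<m_n$, we call $(t_i,t_i+w_n)$ a
\emph{window} of level $n$, and
\[
I_i=(t_i+w_n,t_{i+1})
\]
a cell of level $n$, the $i$-th \emph{child} of the given cell. Thus
$\ell_n=\Delta_n-w_n$. Let $\TT$ be the set of times which belong to a cell of
every level.

\medskip\noindent\textbf{Readings.}
Level $n$ also has a threshold $\kappa_n>0$ and a finite set
$\Lambda_n\subset\R^\rho$. Each $z\in\Lambda_n$ is the centre of an open cube
$Q^n_z$, and these cubes have disjoint closures. If $X$ stays in $Q^n_z$ during a
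window of level $n$, we call $z$ the \emph{reading} of that window. For a word
$\z=(z_0,\dots,z_i)$ in $\Lambda_n$, define
\[
D(\z)=\pi\Big(\sum_{p<i}(z_{p+1}-z_p)^{\otimes2}-i\Delta_n\Id\Big).
\]
Using (\ref{c}), we fix an index $j(\z)$ with
$\langle D(\z),S_{j(\z)}\rangle\leq-c|D(\z)|$.

For $n\geq1$, let $G_n$ be the event that every window of level $n$ has a
reading, and that the successive readings $z_0,z_1,\dots$ of level $n$ in each
cell of level $n-1$ satisfy
\begin{equation}
\big|D(z_0,\dots,z_i)-(R_{t_i}-R_{t_0})\big|\leq c\kappa_n/2,\qquad0\leq i<m_n.
\label{accurate}
\end{equation}
Finally let $G_0=\{\sup_{t\leq T}|X_t|<L\}$ and $G=\bigcap_{n\geq0}G_n$.

\begin{lemma}\label{param}
The constant $L$ and the parameters of all levels can be chosen so that
$P(G)\geq1-\varepsilon$ for every $X\in\mathcal M$, the set $\TT$ has measure at
least $T-\varepsilon$, and for all $n\geq1$
\begin{equation}
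\Delta_n\leq\frac{c\kappa_n}2,\qquad
w_n\leq\min\Big(\frac{\ell_n}n,\frac{\kappa_n}{4m_n}\Big),\qquad
\kappa_{n+1}\leq\min\Big(\frac{\ell_n}n,\frac{\kappa_n}{16m_n}\Big).
\label{scales}
\end{equation}
\end{lemma}

The proof is given in the appendix. We fix such parameters. They are
deterministic and do not depend on $X$.

On $G$, the $i$-th child of a cell has a word $\z=(z_0,\dots,z_i)$. A cell of
level $n\geq1$ is \emph{alarmed} if its word satisfies $|D(\z)|>\kappa_n$. A cell
is \emph{free} if neither it nor any of its ancestors is alarmed. It is
\emph{locked} if it is alarmed and its parent is free. So the cell of level $0$
is free, and each child of a free cell is free or locked. We consider the
following rule.

\medskip\noindent
$\mathbf{(R)}$ On every locked cell, with word $\z$, we have
$A_t-\Id\in\{sS_{j(\z)}:0\leq s\leq1\}$ for a.e.\ $t$.

\begin{lemma}\label{rule}
Let $X\in\mathcal M$. At every sample point of $G$ where $\mathbf{(R)}$ holds,
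all cells are free, and $A_t=\Id$ for a.e.\ $t\in\TT$.
\end{lemma}

\begin{proof}
The argument is pathwise. Consider a free cell of level $n-1$, and write
$e_i=R_{t_i}-R_{t_0}$ and $D_i=D(z_0,\dots,z_i)$.

\emph{Step 1: the increment of $R$ over this cell has norm at most
$3\kappa_n$.} If the child $I_i$ is free, then $|e_i|\leq3\kappa_n/2$ by
(\ref{accurate}). Hence $|e_{i+1}|\leq|e_i|+\Delta_n\leq2\kappa_n$.

If $I_i$ is locked, let $S$ be the matrix prescribed by $\mathbf{(R)}$. By
(\ref{accurate}),
\[
\langle e_i,S\rangle\leq-c|D_i|+c\kappa_n/2\leq-c\kappa_n/2 .
\]
The increment of $R$ over $I_i$ is $sS$, with $0\leq s\leq\Delta_n$, and
\[
|e_i+sS|^2\leq|e_i|^2-sc\kappa_n+s^2\leq|e_i|^2 .
\]
Adding the contribution of the window, we get $|e_{i+1}|\leq|e_i|+w_n$.

Since $e_0=0$, the two cases give $|e_{m_n}|\leq2\kappa_n+m_nw_n\leq3\kappa_n$.

\emph{Step 2: all children of this cell are free.} Step 1 holds for free cells of
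every level. Suppose that $I_0,\dots,I_{i-1}$ are free. Applying Step 1 to each
of them, and then (\ref{scales}), we find
\[
|e_i|\leq m_n(3\kappa_{n+1}+w_n)\leq\kappa_n/2 .
\]
By (\ref{accurate}), $|D_i|\leq\kappa_n$, so $I_i$ is free. We conclude by
induction on $i$.

\emph{Step 3.} By Step 2 all cells are free. By Step 1 the increment of $R$ over
any cell of level $n\geq1$ has norm at most $3\kappa_{n+1}\leq3\ell_n/n$. Also
$\ell_n\to0$ by (\ref{scales}). If $R$ is differentiable at $t\in\TT$, its
difference quotients over the cells containing $t$ therefore give $R'_t=0$. Since
$R'_t=A_t-\Id$ a.e., the proof is complete.
\end{proof}

\subsection{Recording the path in the backward component}

We begin with an auxiliary forward system. Its set of actions is
$K_0=\{0,\dots,r\}\cup\{+\}$, and
\[
a_0(j)=\Id+S_j,\quad v(j)=-1\quad(0\leq j\leq r),\qquad a_0(+)=\Id,\quad v(+)=1 .
\]
Under a relaxed control, its state consists of a continuous martingale $X$ in
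$\R^\rho$, with $X_0=0$, and a real process $Y$, such that
\begin{equation}
\langle X\rangle_t=\int_0^tq_s(a_0)\,ds,\qquad Y_t=\int_0^tq_s(v)\,ds.
\label{aux}
\end{equation}
In the next lemma we also allow $r=0$, with $S_0=0$, $\rho\geq0$ and $\TT=[0,T]$.

\begin{lemma}\label{core}
There is a function $l_0(t,x,y,u)\geq0$, of class $C_b^\infty$ for each
$u\in K_0$, with the following properties. Some relaxed control of (\ref{aux})
satisfies $E\int_0^Tq_t(l_0)dt=0$. For every such control, $Y_T=0$ a.s., and with
probability at least $1-\varepsilon$,
\begin{equation}
q_t(\{+\})=\frac12,\qquad q_t(\{j\})=\frac1{2(r+1)}\quad(0\leq j\leq r),
\qquad\text{for a.e. }t\in\TT. \label{weights}
\end{equation}
\end{lemma}

\begin{proof}
If $r=0$, take $l_0=y^2/(1+y^2)$. Let $r\geq1$, so that $X\in\mathcal M$ under
every control. We shall construct disjoint open sets $O^+,O^-$, and pairwise
disjoint open sets $O_0,\dots,O_r$, in the space of $(t,x,y)$. We then put
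\[
l_0(\cdot,+)=f_{O^-},\qquad l_0(\cdot,j)=f_{O^+}+\sum_{i\neq j}f_{O_i}.
\]
At every point some action has zero cost, so Lemma \ref{zero} provides a control
of cost zero. For any control of cost zero we have, a.s.\ and for a.e.\ $t$,
\begin{equation}
\begin{array}{ll}
Y_t'=\pm1 & \text{if }(t,X_t,Y_t)\in O^\pm,\\[2pt]
A_t-\Id=q_t(\{j\})S_j & \text{if }(t,X_t,Y_t)\in O_j .
\end{array}
\label{obey}
\end{equation}
A set described below in the variables $(t,y)$ carries no restriction on $x$.

\emph{Step 1: a code for words.} Put $\gamma_0=\tau$. Given $\gamma_{n-1}$, we
attach a nonempty open interval $H_\z$ to each word $\z$ in $\Lambda_n$ of length
at most $m_n$. The interval of the empty word is centred at $0$ and has length
$\min(\gamma_{n-1},w_n)$. The intervals $H_{\z z}$, $z\in\Lambda_n$, are pairwise
disjoint subintervals of $H_\z$. Let $y_\z$ be the midpoint of $H_\z$. Choose
$\gamma_n>0$ such that $(y_\z-2\gamma_n,y_\z+2\gamma_n)\subset H_\z$ for all these
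words. Then $\gamma_n\leq w_n\leq\ell_n/n$.

\emph{Step 2: the open sets.} For $t<\tau$ and for $t>T-\tau$, we put the region
$y<0$ in $O^+$ and the region $y>0$ in $O^-$.

Next we generate a tree of \emph{boxes}. A box of level $n$ is a pair
$(I,\bar y)$, where $I$ is a cell of level $n$ and $\bar y\in\R$. Its
\emph{interior} is $I\times(\bar y-\gamma_n,\bar y+\gamma_n)$. For each box of the
tree, we put two \emph{guards}
\[
I\times(\bar y-2\gamma_n,\bar y-\gamma_n)\ \text{ in }O^+,\qquad
I\times(\bar y+\gamma_n,\bar y+2\gamma_n)\ \text{ in }O^- .
\]
The root of the tree is $((\tau,T-\tau),0)$, and it is declared free.

Let $(I,\bar y)$ be a free box of level $n-1$. For each $i<m_n$, each word $\z$
of length $i$ and each $z\in\Lambda_n$, we do two things.

(a) We split the set
\[
(t_i,t_i+w_n)\times Q_z^n\times(\bar y+H_\z)
\]
at the height $\bar y+y_{\z z}$. The part strictly below goes in $O^+$ and the
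part strictly above goes in $O^-$.

(b) We add the child box $(I_i,\bar y+y_{\z z})$ to the tree. It is declared free
if $|D(\z z)|\leq\kappa_n$. Otherwise it is declared locked, it has no children,
and we put $I_i\times(\bar y+H_{\z z})$ in $O_{j(\z z)}$.

The sets in (a) and the sets $I_i\times(\bar y+H_{\z z})$ are pairwise disjoint,
and they lie in the interior of $(I,\bar y)$. Each set of the second kind contains
the guards and the interior of the corresponding child, and these guards do not
meet that interior. It follows that $O^+\cap O^-=\emptyset$. As locked boxes have
no children, the sets $O_j$ are pairwise disjoint too.

\emph{Step 3: the motion of $Y$.} Fix a control of cost zero. Say that a box
$(I,\bar y)$ of level $n$ is \emph{entered} if $Y=\bar y$ at the left endpoint of
$I$. By (\ref{obey}), the Lipschitz path $Y$ cannot move outwards into a guard.
So for an entered box,
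\begin{equation}
|Y_t-\bar y|\leq\gamma_n\quad\text{on the closure of }I. \label{guard}
\end{equation}
In the same way $Y=0$ on $[0,\tau]$. Thus the root is entered and
$|Y_{T-\tau}|\leq\tau$. After time $T-\tau$, the path moves to $0$ at unit speed
and stays there. Hence $Y_T=0$ a.s.

Now take a sample point in $G$. Let $I$ be a free cell of level $n-1$ which
carries an entered free box $(I,\bar y)$, and let $z_0,z_1,\dots$ be its readings
of level $n$. We claim that each box $(I_i,\bar y+y_{z_0\cdots z_i})$ is entered.

We argue by induction on $i$, and put $\z=(z_0,\dots,z_{i-1})$. Then
$Y_{t_i}\in\bar y+H_\z$. This is clear for $i=0$, and for $i\geq1$ it follows
from (\ref{guard}) for the preceding child. During the window $(t_i,t_i+w_n)$,
the process $X$ stays in $Q^n_{z_i}$. By (a) and (\ref{obey}), $Y$ moves at unit
speed towards $\bar y+y_{\z z_i}$, and stays there once it arrives. The length of
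$H_\z$ is at most $w_n$, so it arrives by the end of the window. This proves the
claim.

By induction on the level, every free or locked cell carries an entered box with
the same word and the same status. On a locked cell with word $\z$, (\ref{guard})
shows that the state lies in $O_{j(\z)}$. By (\ref{obey}), the rule
$\mathbf{(R)}$ holds.

\emph{Step 4: the weights.} By Lemma \ref{rule}, a.s.\ on $G$, all cells are free
and $\sum_jq_t(\{j\})S_j=0$ for a.e.\ $t\in\TT$. Every linear relation among the
$S_j$ is a multiple of $\sum_jS_j=0$, so the weights $q_t(\{j\})$ are equal.
Moreover, by (\ref{guard}), the increment of $Y$ over every cell of level
$n\geq1$ is at most $\ell_n/n$ in absolute value. Hence $Y'_t=0$, that is
$q_t(\{+\})=1/2$, for a.e.\ $t\in\TT$. This gives (\ref{weights}).
\end{proof}

It remains to realize $Y$ as a backward component and to add the other
coordinates. A backward component has an initial value and a martingale part
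which depend on the control. One additional term in the cost removes both.

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\nu=(d-\rho)+(k-1)$ and $K=K_0\cup\{u_1,\dots,u_\nu\}$. This set has
$r+(d-\rho)+k+1$ elements. Choose the matrices $S_j$ with
$|S_j|\leq1/(2\nu+2)$, and let $l_0$ be given by Lemma \ref{core}. Write
\[
x=(\tilde x,\hat x)\in\R^\rho\times\R^{d-\rho},\qquad
y=(\tilde y,\hat y)\in\R\times\R^{k-1},\qquad\xi=(\hat x,\hat y)\in\R^\nu,
\]
and split $b$ and $h$ in the same way.

Let $a(u)$ vanish outside its upper left $\rho\times\rho$ block. This block is
$\Id+(\nu+1)S_u$ for $u\in\{0,\dots,r\}$, and $\Id$ for all other actions. We take
$\sigma=a^{1/2}$ and $\tilde b=0$. We put $\tilde h=-(\nu+1)v$ on $K_0$ and
$\tilde h=0$ elsewhere. The remaining coefficients are defined by
\[
\big(\hat b(u),-\hat h(u)\big)_i=1_{\{u=u_i\}}-1_{K_0}(u),\qquad1\leq i\leq\nu .
\]
Let $\varphi=\psi=g=0$. Under every relaxed control, $(\hat X,Y)$ stays in a fixed
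compact set. Let $\chi$ be a smooth compactly supported function equal to $1$ on
this set, extend $l_0$ by zero outside $K_0$, and define
\[
l(t,x,y,u)=l_0(t,\tilde x,\tilde y,u)+\chi(\hat x,y)\big(|\xi|^2+2y\cdot h(u)\big).
\]
Properties (i) and (ii) hold by construction.

Since $Y_T=0$, It\^o's formula gives
$2E\int_0^TY_t\cdot q_t(h)dt=E|Y_0|^2+E|M_T|^2$. So every relaxed control
satisfies
\begin{equation}
J(\alpha)=E\int_0^Tq_t(l_0)\,dt+E\int_0^T|\xi_t|^2dt+E|Y_0|^2+E|M_T|^2\geq0.
\label{squares}
\end{equation}
Take a control $q^0$ of cost zero for (\ref{aux}), with state
$(\tilde X,\tilde Y)$, and put
\[
q_t=\frac1{\nu+1}\Big(q^0_t+\sum_{i=1}^\nu\delta_{u_i}\Big),\qquad\xi=0,\qquad M=0 .
\]
Because $\tilde Y_T=0$, this is a relaxed control in the sense of Definition
\ref{def}. Its cost is zero, so it is optimal.

Conversely, let $\alpha$ be optimal. All four terms in (\ref{squares}) vanish.
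Thus $Y_t=-\int_0^tq_s(h)ds$ and $\xi=0$. Differentiating $\xi$, we find
\[
q_t(\{u_i\})=q_t(K_0)=\frac1{\nu+1}\quad\text{a.e.}
\]
The restriction of $(\nu+1)q_t$ to $K_0$ is therefore a control of (\ref{aux}),
with state $(\tilde X,\tilde Y)$ and cost zero. Now (iii) follows from
(\ref{weights}).
\end{proof}

\subsection{Recording the path in an uncontrolled integral}

\begin{proof}[Proof of Theorem \ref{uvm}]
After rescaling $X$, we may suppose that $\sigma_1^2=1-s$ and $\sigma_2^2=1+s$,
with $0<s<1$. We use Section 4.1 with $\rho=r=1$, $S_0=-s$ and $S_1=s$. Under
every relaxed control, $X\in\mathcal M$ and $A_t=\int_Ku^2q_t(du)$.

\emph{Step 1: the function $\beta$.} Number the windows $p=1,2,\dots$ by
increasing level, and chronologically within each level. Let $n(p)$ be the level
of window $p$. Let $\chi_p\geq0$ be a smooth function of time, supported in that
window, with integral $1$. Choose $\phi_n\in C_b^\infty(\R)$, with
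$0\leq\phi_n\leq\#\Lambda_n$, which is constant on each $Q^n_z$ and takes
distinct integer values on these intervals. Put
\[
\beta(t,x)=\sum_{p\geq1}\eta_p\,\chi_p(t)\,\phi_{n(p)}(x).
\]
The weights $\eta_p>0$ are chosen to decrease so fast that $\beta\in C_b^\infty$
and
\begin{equation}
\sum_{p'>p}\eta_{p'}\,\#\Lambda_{n(p')}\leq\eta_p/4,\qquad p\geq1. \label{digits}
\end{equation}

\emph{Step 2: decoding.} Let $I$ be the cell which follows window $p$. Let
$\mathcal P(I)$ be the set of $p'\leq p$ such that window $p'$ precedes $I$. A
\emph{record} for $I$ is a family $\mathbf r=(z^{p'})_{p'\in\mathcal P(I)}$, with
$z^{p'}\in\Lambda_{n(p')}$. A record specifies the words of $I$ and of its
ancestors. It therefore specifies whether $I$ is locked, and with which index
$j$. Define
\[
\Sigma(\mathbf r)=\sum_{p'\in\mathcal P(I)}\eta_{p'}\phi_{n(p')}(z^{p'}),\qquad
H(\mathbf r)=\big(\Sigma(\mathbf r)-\eta_p/8,\ \Sigma(\mathbf r)+3\eta_p/8\big).
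\]
Looking at the first index where two records for $I$ differ, we see from
(\ref{digits}) that their sums differ by at least $3\eta_p/4$. So their intervals
are disjoint.

No window with number at most $p$ meets $I$. Hence on $G$, if $\mathbf r$ is the
record of the actual readings, (\ref{digits}) gives
\begin{equation}
\xi_t\in[\Sigma(\mathbf r),\Sigma(\mathbf r)+\eta_p/4]\subset H(\mathbf r),
\qquad t\in I. \label{decode}
\end{equation}

For $j=0,1$, let $O_j$ be the union of the sets $I\times H(\mathbf r)$ for which
$\mathbf r$ makes $I$ locked with index $j$. We check that these two open sets
are disjoint. Two cells are either disjoint or nested, and we have already
treated equal cells. Let $I'$ be a strict descendant of $I$. A record
$\mathbf r'$ for $I'$ restricts to a record $\mathbf r$ for $I$, and
(\ref{digits}) gives $H(\mathbf r')\subset H(\mathbf r)$. If $\mathbf r'$ makes
$I'$ locked, then $\mathbf r$ makes $I$ free. So $I'\times H(\mathbf r')$ meets
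none of the sets contributed by $I$.

\emph{Step 3: the cost.} Put $\Gamma(t,\xi)=f_{O_0}-f_{O_1}$. Then
$|\Gamma|=f_{O_0}+f_{O_1}$ is smooth. Take even nonnegative smooth functions
$f_+,f_-$ on $\R$, with disjoint compact supports and equal integrals, such that
$f_+>0$ on $[-L,L]$. There is a compactly supported $f$ with $f''=f_+-f_-$, and
$|f''|$ is smooth. Set $F(t,x,\xi)=\Gamma(t,\xi)f(x)$ and
\[
l=-F_t-\beta F_\xi-\tfrac12F_{xx}+\tfrac s2|F_{xx}|\ \in C_b^\infty ,
\]
where subscripts on $F$ denote derivatives. Since $F$ vanishes at $t=0$ and
$t=T$, It\^o's formula gives, for every relaxed control,
\[
J=\frac12E\int_0^T\!\!\int_K\big((u^2-1)F_{xx}+s|F_{xx}|\big)(t,X_t,\xi_t)\,q_t(du)\,dt .
\]
The integrand is nonnegative, and at each point it vanishes for $u=\sigma_1$ or
for $u=\sigma_2$. By Lemma \ref{zero}, the minimum of $J$ exists and equals zero.

Every optimal control therefore satisfies
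$A_t-1=-s\operatorname{sign}F_{xx}$, a.e.\ on $\{F_{xx}\neq0\}$. On $G$ we have
$f''(X_t)>0$ for all $t$, so $A_t-1=S_j$ for a.e.\ $t$ such that
$(t,\xi_t)\in O_j$. By (\ref{decode}), the rule $\mathbf{(R)}$ holds a.s.\ on $G$.
Lemmas \ref{param} and \ref{rule} complete the proof.
\end{proof}

\section{Conclusion}

For bounded continuous data independent of $Z$, and $d,k\geq1$, the strict
control of \cite[Corollary 3.7]{BKMT} has to be replaced, in the absence of
convexity, by a mixture of up to $d(d+1)/2+k+1$ actions. This many suffice
whenever the optimum is attained. Neither smoothness of the data nor uniform
ellipticity lowers the number. The drift in directions which carry noise requires
no additional action, whereas each degree of freedom of the diffusion matrix may
require one.

We have not determined the exact number for $k=0$. The costs in our examples are
smooth but not analytic, and we do not know whether analytic data allow fewer
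actions. Nor do we know whether the lower bound holds with $\varepsilon=0$ when
$r\geq1$.

\section{Appendix}

We keep the notation of Section 4.1 and put $\lambda=1-\max_j|S_j|>0$. Then
$\lambda\Id\leq A_t\leq2\,\Id$ for every $X\in\mathcal M$. The next estimate is of
a standard type (see \cite{AZ} for finer results on controlled martingales). We
include its short proof.

\begin{lemma}\label{anti}
Let $X^i$ be a coordinate of some $X\in\mathcal M$. For $0<t\leq T$, $z\in\R$ and
$\delta>0$,
\[
P(|X^i_t-z|\leq\delta)\leq e^{1/4}(\delta^2/t)^{\lambda/4}.
\]
\end{lemma}

\begin{proof}
For $s\leq t$, put $v=t-s+\delta^2$ and
$f(s,x)=v^{-\lambda/4}\exp(-(x-z)^2/(4v))$. For every number $A\in[\lambda,2]$,
\[
\partial_sf+\frac A2\,\partial_{xx}f
=f\Big[\frac{\lambda-A}{4v}+\Big(\frac A2-1\Big)\frac{(x-z)^2}{4v^2}\Big]\leq0 .
\]
Thus $Ef(t,X_t^i)\leq f(0,0)\leq t^{-\lambda/4}$. It remains to note that
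$f(t,x)\geq e^{-1/4}\delta^{-\lambda/2}$ when $|x-z|\leq\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{param}]
All the estimates below are uniform over $\mathcal M$. By Doob's inequality we
choose $L$ with $P(G_0^c)\leq\varepsilon/2$. Put $\kappa_1=1$. Suppose that the
levels below $n$, and the threshold $\kappa_n$, have been chosen. We make four
choices in turn. Each excludes an event of probability at most
$\varepsilon_n=\varepsilon2^{-n-3}$.

\emph{(1) The number $m_n$.} In each cell of level $n-1$, the sums
\[
\sum_{p<i}(X_{t_{p+1}}-X_{t_p})^{\otimes2}
-\big(\langle X\rangle_{t_i}-\langle X\rangle_{t_0}\big),\qquad0\leq i\leq m_n,
\]
form a martingale. By the Burkholder--Davis--Gundy inequality, each of its
increments has second moment at most $C\Delta_n^2$. Over all these cells there
are at most $T/\Delta_n$ increments. By Doob's inequality, the probability that
one of the sums has norm greater than $c\kappa_n/4$ is at most
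$CT\Delta_n/(c\kappa_n)^2$. We take $m_n$ so large that this is at most
$\varepsilon_n$, and that $\Delta_n\leq c\kappa_n/2$.

\emph{(2) The set $\Lambda_n$.} Choose $L_n$ with
$P(\sup_t|X_t|>L_n)\leq\varepsilon_n$. Next choose $\delta>0$ with the following
property: if all the $X_{t_p}$ have norm at most $L_n$, then moving their
coordinates by at most $\delta$ changes each of the above sums by at most
$c\kappa_n/4$. Put
$\Lambda_n=\delta\mathbb Z^\rho\cap[-L_n-\delta,L_n+\delta]^\rho$.

\emph{(3) The cubes.} The left endpoints of the windows of level $n$ are now
fixed. They are finite in number and not smaller than $\tau$. By Lemma
\ref{anti}, there is $\delta'\in(0,\delta/4)$ such that, outside an event of
probability $\varepsilon_n$, every coordinate of $X$ at each of these times is at
distance more than $2\delta'$ from the finite set
\[
\delta\big(\mathbb Z+\tfrac12\big)\cap[-L_n-2\delta,L_n+2\delta].
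\]
Let $Q^n_z$ be the open cube with centre $z$ and side $\delta-2\delta'$.

\emph{(4) The length $w_n$.} Choose $w_n>0$ with
\[
w_n\leq\min\Big(\frac{\Delta_n}{n+1},\ \frac{\kappa_n}{4m_n},\
\frac{\varepsilon2^{-n-1}}{m_1\cdots m_n}\Big).
\]
By Doob's inequality we may also require that, outside an event of probability
$\varepsilon_n$, the process $X$ stays within $\delta'$ of its starting point in
each window of level $n$.

Outside the four excluded events, every window of level $n$ has a reading, namely
the point of $\Lambda_n$ nearest to the value of $X$ at its left endpoint. Since
$\pi$ is a contraction and $R$ takes values in $\mathcal L$, choices (1) and (2)
give (\ref{accurate}). Thus $P(G_n^c)\leq\varepsilon2^{-n-1}$.

The inequality $w_n\leq\Delta_n/(n+1)$ is equivalent to $w_n\leq\ell_n/n$. We
choose $\kappa_{n+1}$ according to (\ref{scales}) and pass to the next level.
Summing over $n$ gives $P(G^c)\leq\varepsilon$. Finally, the complement of $\TT$
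in $[0,T]$ has measure $2\tau+\sum_nm_1\cdots m_nw_n\leq\varepsilon$.
\end{proof}

\end{document}
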